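# The Default Scaling of One-Hidden-Layer Classifiers Can Diverge Forever at Every Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

If a network is widened while keeping the standard initialization and a constant learning rate, its logits grow with the width. This need not harm a classifier, since only their signs matter and the cross-entropy gradient is bounded. We determine how far this argument goes for bias-free networks with one hidden layer of ReLU or leaky ReLU units, both layers being trained by full-batch gradient descent.

For every constant learning rate, however small, and every $\varepsilon>0$, we construct a dataset in the unit disc that the architecture can separate and whose size depends only on the activation. At every sufficiently large width, with probability at least $1-\varepsilon$, the network misclassifies a quarter of this dataset after every training step, while its loss and weights grow exponentially in time.

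Conversely, a bounded learning rate $\eta_d\gg1/d$ fits every separable dataset with probability tending to one as the width $d$ grows, provided that $\eta_d\to0$. In this range of learning rates, decay with the width is therefore necessary and sufficient.

## 1. Introduction

Infinite-width theories of neural networks start from a rule that ties the initialization and the learning rates to the width $d$. The neural tangent kernel (NTK) limit (Jacot et al., 2018) and the mean-field limit (Mei et al., 2018; Chizat & Bach, 2018) come from two such rules.

Golikov (2020a) placed both in a family of power-law scalings and identified those that give finite, non-trivial logits. The *default* scaling, with standard initialization and a width-independent learning rate, is not among them, because its logits diverge.

There are reasons to suspect that finite logits are too much to ask. The same work remarks, in its SM E.5, that its exponent calculus stops being valid once a diverging model classifies the training set correctly, since the gradient then becomes exponentially small. Later work explicitly admits diverging logits (Golikov, 2020b; Haas et al., 2025). Moreover, logistic regression on separable data converges with every step size (Wu et al., 2023).

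This leads to three questions:

1. Can a scaling with diverging logits fit every separable dataset?
2. Does the default scaling do so if its constant learning rate is small enough?
3. If it fails, does a finite-width network recover after sufficiently many steps?

Section 2 discusses earlier work. In Section 3 we answer the first question positively for a family of one-hidden-layer scalings that comes arbitrarily close to the default one. Section 4 contains our main result, an example that answers the other two questions negatively. The dataset depends on the learning rate but not on the width, and the failure lasts for all time at finite width. Complete proofs are in the supplementary material (SM).

## 2. Related work

**Scalings with diverging logits.** Yang & Hu (2021) call a parameterization unstable if its logits diverge, which restricts the standard one to learning rates $O(1/d)$. Golikov (2020b) relaxes this requirement by considering the sign of the output. Haas et al. (2025) identify a regime of controlled divergence for the cross-entropy loss, where logits grow with the width while activations and gradients remain stable. These asymptotic analyses keep the number of steps fixed. Our example is stable in that sense, yet it never fits the data.

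**Large steps with the logistic loss.** On linearly separable data, arbitrary step sizes are known to work for linear models (Wu et al., 2023; 2024). They also work for certain two-layer networks with fixed output weights, such as leaky ReLU networks (Brutzkus et al., 2018; Cai et al., 2024). Tyurin (2025a;b) relates large-step gradient descent to the batch perceptron and its nonlinear analogues. Our positive result belongs to this line of work. It is Novikoff's (1962) argument, with a margin in the spirit of Ji & Telgarsky (2020), and we include it to show that the lower bound is sharp in the width.

**Oscillations.** When both layers are trained, oscillations can shrink the weights until training becomes stable. This is the catapult effect (Lewkowycz et al., 2020; see also Ahn et al., 2023). The same damping is present in our example, but it is outweighed by growth. Meng et al. (2024) construct bounded cycles for logistic regression on non-separable data. Our mechanism is closer to the familiar need to tune the rate of a multiplicative algorithm, such as Winnow (Littlestone, 1988), to the margin.

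We are not aware of an earlier example of perpetual divergence that combines separable data, standard random initialization, arbitrarily large width and an arbitrarily small learning rate.

## 3. Training a one hidden layer net with diverging logits

Consider the network $f(x)=\sum_{r=1}^d a_r\phi(w_r\cdot x)$, where $\phi(z)=[z]_+-\alpha[-z]_+$ and $0\le\alpha<1$. The data are $(x_i,y_i)_{i\le n}$ with $|x_i|\le1$ and $y_i=\pm1$. The loss is
$$\mathcal L=\frac1n\sum_i\log\bigl(1+e^{-y_if(x_i)}\bigr).$$
The weights start independently from $a_r\sim\mathcal N(0,\sigma_a^2)$ and $w_r\sim\mathcal N(0,\sigma_w^2I)$. They follow gradient descent with learning rates $\eta_a$ and $\eta_w$.

We divide $w_r$ by $\sigma_w$ and $a_r$ by $\sigma_w\sqrt{\eta_a/\eta_w}$, keeping the same names, and put
$$\eta=\sqrt{\eta_a\eta_w},\qquad \nu=\frac{\sigma_a}{\sigma_w}\sqrt{\frac{\eta_w}{\eta_a}},\qquad \Gamma=d\sigma_w^2\sqrt{\frac{\eta_a}{\eta_w}}.$$
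Write $\langle\cdot\rangle$ for the average over neurons. Each neuron now starts from $a_0\sim\mathcal N(0,\nu^2)$ and $w_0\sim\mathcal N(0,I)$, where subscripts denote time, and evolves by
$$a_{k+1}=a_k+\eta\,g_k(w_k)\cdot w_k,\qquad w_{k+1}=w_k+\eta\,a_k\,g_k(w_k).\tag{1}$$
Here
$$g_k(w)=\frac1n\sum_i\rho_{k,i}\,y_i\,\phi'(w\cdot x_i)\,x_i,\qquad \rho_{k,i}=\frac1{1+e^{y_if_k(x_i)}},$$
$$f_k=\Gamma F_k,\qquad F_k(x)=\langle a_k\phi(w_k\cdot x)\rangle .$$

We study the scalings for which, as $d\to\infty$,
$$\nu\to0,\qquad \eta\Gamma\to\infty,\qquad \sigma_a\sigma_w\sqrt d\le S\tag{2}$$
for some constant $S$. The initial logits are then bounded in probability, since $\mathbb Ef_0(x)^2\le S^2|x|^2$. The scale $\eta\Gamma$ of a single logit update diverges.

The default scaling has $\nu\propto d^{-1/2}$, $\Gamma\propto d$ and constant $\eta$, so it satisfies (2). In the notation of Golikov (2020a), condition (2) reads
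$$q_a^{(1)}>q_w^{(1)},\qquad -1-q_a^{(1)}<q_\sigma\le-\tfrac12,$$
and $\eta^2\propto d^{\,q_a^{(1)}+q_w^{(1)}}$.

We say that a dataset has *margin* $\mu>0$ if some function $\psi$ satisfies, for standard Gaussian $w$,
$$\mathbb E\,\psi(w)^2\le1,\qquad y_i\,\mathbb E\,\psi(w)\phi(w\cdot x_i)\ge\mu\quad\text{for all }i.$$
We call such a dataset *separable*. Any dataset strictly separated by a finite network is separable: replace each neuron by a narrow bump in $\psi$. An iterate *fits* the data if $y_if_k(x_i)>0$ for all $i$.

**Theorem 1.** *Assume (2), and let a fixed dataset have margin $\mu$. If $\eta\le\mu^2/20$ for all large $d$, then with probability tending to one some iterate $k\le40n/\mu^2$ fits the data.*

The proof is in SM A. In particular, every power-law scaling in (2) with $q_a^{(1)}+q_w^{(1)}<0$ fits every separable dataset. The default scaling lies on the boundary $q_a^{(1)}+q_w^{(1)}=0$.

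## 4. Training with a constant learning rate

### 4.1. The lower bound

**Theorem 2.** *For every $\alpha\in[0,1)$ there is an integer $n$ with the following property. For all $\eta_0,\varepsilon,S>0$ there are a separable dataset of $n$ points in the unit disc of $\mathbb R^2$ and constants $c_0>0$, $b_0>1$ such that the following holds.*

*Take any scaling that satisfies (2) and has $\eta\in[\eta_0,\frac98\eta_0]$. For all sufficiently large $d$, with probability at least $1-\varepsilon$, simultaneously for all $k\ge1$:*

1. *exactly $n/4$ training points are misclassified;*
2. *$\mathcal L_k\ge c_0\Gamma b_0^k$ and $\langle|w_k|^2\rangle\ge c_0b_0^k$.*

*If $\eta_0\le1$, the dataset has margin $c_1\eta_0$, where $c_1>0$ depends only on $\alpha,\varepsilon,S$. If $\sigma_a\sigma_w\sqrt d\to0$, the probability tends to one.*

For the default scaling, the loss is thus at least a constant times $d\,b_0^k$.

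**Corollary 1.** *Assume (2), with $\eta=\eta_d$ bounded. The following are equivalent:*

- *for every separable dataset, the probability that some iterate fits it tends to one;*
- *$\eta_d\to0$.*

*Proof.* If $\eta_d\to0$, apply Theorem 1. Otherwise a subsequence lies in an interval $[\eta_0,\frac98\eta_0]$ with $\eta_0>0$, and Theorem 2 applies along it. ∎

The two theorems also show that the dependence on the margin in Theorem 1 cannot be removed. A rate of order $\mu^2$ always works, while a rate of order $\mu$ can fail.

### 4.2. The dataset

Fix a large even integer $m$, depending only on $\alpha$, and set
$$\beta=\frac{\pi}{2m},\qquad \delta=\beta^4,\qquad K=\beta^{-9},\qquad n=8m.$$
Let $v_j$, $j\in\mathbb Z/2m\mathbb Z$, be the unit vector at angle $2\beta j$. For $|t|\le\delta$, the points $(1+(-1)^jt)v_j$ are the vertices of a centrally symmetric convex polygon $Z_t$. Let $E_t$ be the set of its $2m$ counterclockwise edge vectors, and let
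$$h_t(w)=\max_{g\in Z_t}g\cdot w,\qquad D_t=h_t-h_{-t}.$$
Along the boundary of $Z_t$, the function $g\mapsto g\cdot w$ rises by $2h_t(w)$ and falls by the same amount. Hence
$$\sum_{e\in E_t}\phi(w\cdot e)=2(1-\alpha)h_t(w).\tag{3}$$

Take $R=R_0/\max(1,\eta_0)$, where $R_0=R_0(\alpha,\varepsilon,S)$ is small, and define
$$\lambda=\frac{2(1-\alpha)R}{n}\,\eta,\qquad \gamma=\frac34\cdot\frac{2(1-\alpha)R}{n}\,\eta_0 .$$
Thus $\kappa=\gamma/\lambda\in[\frac23,\frac34]$. The dataset has four groups of $2m$ points.

| Group | Inputs | Label |
|---|---|---|
| hard positive | $R\,E_\gamma$ | $+1$ |
| hard negative | $R\,E_{-\gamma}$ | $-1$ |
| easy positive | $(K+1)R\,E_\delta$ | $+1$ |
| easy negative | $KR\,E_{-\delta}$ | $-1$ |

### 4.3. Why the network diverges

This subsection gives the intuition; the proof is in SM B and SM C.

After the first step the logits are large, so $\rho_{k,i}$ is almost the indicator of a mistake. If the mistakes are exactly the hard positives, or exactly the hard negatives, then (3) turns (1) into
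$$S_\pm(a,w)=\bigl(a\pm\lambda h_{\pm\gamma}(w),\; w\pm\lambda a\,\nabla h_{\pm\gamma}(w)\bigr).\tag{4}$$

Imagine two populations of neurons. One points along the even $v_j$ with $a=|w|$, and the other along the odd $v_j$ with $a=-|w|$. Let $M_{\rm e}$ and $M_{\rm o}$ be their total squared norms. The outputs on the two hard groups are proportional to $(1\pm\gamma)M_{\rm e}-(1\mp\gamma)M_{\rm o}$. Both groups are classified correctly only if $|\log(M_{\rm e}/M_{\rm o})|$ is less than about $2\gamma$.

One step changes this logarithm by about $4\lambda$. When $\gamma<\lambda$, it can therefore alternate between $\pm2\lambda$ and always jump over the correct range. Meanwhile, two steps multiply every neuron by
$$b=(1+\lambda(1+\gamma))(1-\lambda(1-\gamma))=(1+\lambda\gamma)^2-\lambda^2,$$
which exceeds one when $\gamma>\lambda/2$.

The easy points center this oscillation at the first step and are classified correctly from then on. The main difficulty is that Gaussian neurons need about $\lambda^{-2}$ steps to approach the two populations, and many of them meet discontinuities of $\phi'$ on the way. We must keep the populations balanced to within a small multiple of $\lambda$ throughout.

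## 5. Conclusions

For one-hidden-layer classifiers, the requirement of finite logits can be relaxed substantially. Among the scalings (2) with bounded $\eta$, every separable dataset is fitted with probability tending to one exactly when $\eta_a\eta_w\to0$. The default scaling is just outside this range. No choice of its constant learning rate works for all separable datasets, and neither more width nor more training repairs the failure.

Our dataset is deliberately symmetric, and we do not claim that divergence is typical. We leave open the exact safe rate between $\mu^2$ and $\mu$, as well as mini-batch training, the linear activation and unbounded $\eta$.

## References

- Ahn, K., Bubeck, S., Chewi, S., Lee, Y. T., Suarez, F., and Zhang, Y. Learning threshold neurons via the "edge of stability". NeurIPS, 2023.
- Brutzkus, A., Globerson, A., Malach, E., and Shalev-Shwartz, S. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
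- Cai, Y., Wu, J., Mei, S., Lindsey, M., and Bartlett, P. Large stepsize gradient descent for non-homogeneous two-layer networks: margin improvement and fast optimization. NeurIPS, 2024.
- Chizat, L. and Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- Golikov, E. A. Towards a general theory of infinite-width limits of neural classifiers. ICML, 2020a. arXiv:2003.05884.
- Golikov, E. A. Dynamically stable infinite-width limits of neural classifiers. Preprint, 2020b.
- Haas, M., Bordt, S., von Luxburg, U., and Vankadara, L. C. On the surprising effectiveness of large learning rates under standard width scaling. Preprint, 2025.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
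- Lewkowycz, A., Bahri, Y., Dyer, E., Sohl-Dickstein, J., and Gur-Ari, G. The large learning rate phase of deep learning: the catapult mechanism. Preprint, 2020.
- Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.
- Mei, S., Montanari, A., and Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- Meng, S. Y., Orvieto, A., Cao, D. Y., and De Sa, C. Gradient descent on logistic regression with non-separable data and large step sizes. Preprint, 2024.
- Novikoff, A. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- Skorokhod, A. V. Stochastic equations for diffusion processes in a bounded region. Theory of Probability and Its Applications, 1961.
- Tyurin, A. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. AAAI, 2025a.
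- Tyurin, A. Gradient descent as a perceptron algorithm: understanding dynamics and implicit acceleration. Preprint, 2025b.
- Wu, J., Braverman, V., and Lee, J. D. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
- Wu, J., Bartlett, P., Telgarsky, M., and Yu, B. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. COLT, 2024.
- Yang, G. and Hu, E. J. Tensor programs IV: feature learning in infinite-width neural networks. ICML, 2021.

---

## A. A small learning rate fits the data

We prove Theorem 1. Write $\|\cdot\|$ for the root mean square over neurons, and put
$$\bar a_k=a_k-a_0,\qquad r_k=\frac1n\sum_i\rho_{k,i},\qquad M_k=\sum_{j<k}r_j.$$
In this section $o(\cdot)$ is understood in probability as $d\to\infty$. Note that $\mu\le1$ and $\|a_0\|=o(1)$.

Suppose that no iterate $k\le40n/\mu^2$ fits. Each of them has $r_k\ge1/(2n)$. So there is a first $k_*\le40n/\mu^2+1$ with $M_{k_*}\ge20/\mu^2$, and it satisfies $M_{k_*}\le21/\mu^2$. We claim that for $k\le k_*$,
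$$\|\bar a_k\|^2\le\eta^2(4M_k+o(1)),\qquad \|w_k-w_0\|\le\mu/2 .$$

We argue by induction. The first bound at earlier times gives
$$\|w_k-w_0\|\le\eta M_k\max_{j<k}\|a_j\|\le2\eta^2(21/\mu^2)^{3/2}+o(\eta).$$
This is $O(\eta)$, and it is below $\mu/2$ because $\eta\le\mu^2/20$. Consequently $\|\phi(w_k\cdot x_i)\|\le2$, and
$$|\langle a_0\phi(w_k\cdot x_i)\rangle|\le|f_0(x_i)|/\Gamma+\|a_0\|\,\|w_k-w_0\|=o(\eta).$$
Also $\rho_{k,i}y_iF_k(x_i)\le1/\Gamma=o(\eta)$, since $t/(1+e^t)\le1$. Expanding the square in (1) gives
$$\|\bar a_{k+1}\|^2\le\|\bar a_k\|^2+4\eta^2r_k+o(\eta^2),$$
which proves the claim.

By the law of large numbers and the bound on $\|w_k-w_0\|$,
$$y_i\langle\psi(w_0)\phi(w_k\cdot x_i)\rangle\ge\mu/2-o(1).$$
Summing the updates of $a$ yields
$$\eta M_{k_*}(\mu/2-o(1))\le\langle\psi(w_0)\bar a_{k_*}\rangle\le\eta\bigl(2\sqrt{M_{k_*}}+o(1)\bigr).$$
Hence $M_{k_*}\le16/\mu^2+o(1)$, a contradiction. ∎

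## B. Dynamics of a single neuron

From now on, $c,C>0$ depend only on $\alpha$, while constants in $O(\cdot)$ may also depend on $m$. We first take $m$ large and then take $\lambda$ small by decreasing $R_0$. For example, $O(\lambda^2)$ is negligible compared with $\beta^4\lambda$. Put
$$\bar\lambda=\lambda(1+\gamma),\qquad b_\pm=(1\pm\lambda\gamma)^2-\lambda^2,\qquad b=b_+\in[1+\lambda^2/3,\,1+\lambda^2].$$

In (4), $\nabla h_t(w)$ means a vertex of $Z_t$ that maximizes $g\cdot w$, with ties broken arbitrarily. An *orbit* is a sequence $\theta_k=(a_k,w_k)$, $k\ge1$, such that
$$|\theta_{k+1}-S_k\theta_k|\le\xi_k|\theta_k|,\qquad \sum_k\xi_k\le\lambda^4,$$
where $S_k=S_-$ for odd $k$ and $S_k=S_+$ for even $k$. Positive multiples of orbits are orbits.

Let $Q$ be the rotation by $2\beta$, so that $QE_t=E_{-t}$. Let $G$ be the group generated by $Q^2$ and the reflection fixing $v_0$. It preserves $Z_t$, acts transitively on $E_t$, and maps orbits to orbits.

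The map $(a,w)\mapsto(-a,Q^{-1}w)$ exchanges $S_+$ and $S_-$. Therefore the *mirror* of an orbit,
$$\tilde\theta_k=(-a_{k+1},Q^{-1}w_{k+1}),$$
is again an orbit.

### B.1. One period

*Sector* $j$ consists of the vectors within angle $\beta$ of $v_j$. For $0<t\le\delta$ we have $|D_t(w)|\le2t|w|$ and $D_t\circ Q=-D_t$, and $D_t\ge0$ on even sectors.

In sector $0$, write
$$w=p\,v_0+z\tan\beta\;v_0^\perp,\qquad u=a/p,\qquad s=1-|z|/p .$$
We extend these coordinates to the other sectors by rotation. Thus $s=1$ at the center of a sector and $s=0$ on its boundary. Put
$$\omega=1-\cos2\beta=2\sin^2\beta,\qquad \zeta=\frac{2\gamma}{(1+\gamma)\omega}.$$
By symmetry assume $z\ge0$, with $v_0^\perp$ pointing towards $v_1$. Then $v_1\cdot w=(1-\omega s)p$, and $v_1$ has coordinates $(p,z)=(1-\omega,2-\omega)$. In particular, on even sectors,
$$D_\gamma(w)=2\gamma p\min(s/\zeta,1).\tag{5}$$

A *period* is the step $S_-$ followed by $S_+$. Suppose it starts in sector $0$ with $s>0$ and $0<u\le20$. There are two cases, either of which may occur at $s=\zeta$.

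- If $s>\zeta$, then $S_-$ uses the vertex $(1-\gamma)v_0$. We call the period *free*. This step lowers $p-z$ by at most $20\lambda p<\zeta p/2$.
- If $s<\zeta$, then $S_-$ uses $(1+\gamma)v_1$. We call the period a *kick*. This step raises $p-z$ by $\bar\lambda a$.

In both cases $S_+$ then uses $(1+\gamma)v_0$. Denote the state after the period by primes. Apart from the errors $\xi_k$, composing the two steps gives
$$p'\pm a'=b_\pm(p\pm a)+(1\pm\bar\lambda)\bigl(\chi(z-z')\mp\iota\bigr),\qquad \chi=\frac{\omega(1-\zeta)}{2-\omega}.\tag{6}$$
In a free period, $z'=z$ and $\iota=0$. In a kick,
$$z-z'=\bar\lambda(2-\omega)a,\qquad \iota=\bar\lambda\omega(\zeta-s)p\ge0,$$
and (6) is equivalent to
$$a'=a+\bar\lambda\omega sp-\bar\lambda^2(1-\omega)a,\qquad p'=p+\bar\lambda\omega a-\bar\lambda^2(1-\omega s)p .$$

Dividing by $p'$, and using $s=O(\lambda)$ in a kick, we obtain the following estimates, which absorb the errors $\xi_k$:
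$$\text{free:}\quad u'-u=2\kappa\lambda^2(1-u^2)+O(\lambda^3),\qquad s'-s=\lambda^2(1-s)(2\kappa u-1)+O(\lambda^3);\tag{7}$$
$$\text{kick:}\quad u'-u=\lambda\omega(s-u^2)+O(\lambda^2u+\lambda^3),\qquad s'-s=\lambda(2u-\lambda)+O(\lambda^2u+\lambda^3).\tag{8}$$
Two consequences will be used repeatedly. A free period ends with $s'\ge\zeta-2\lambda^2$. A kick with $u\ge\lambda$ raises $s$ by at least $\lambda^2/2$.

### B.2. A bound on the growth of every orbit

Call a state at an odd time *trapped* if it lies in an even sector with $\lambda\le u\le20$ and $s\ge\zeta/10$.

**Lemma 1.** *If $\theta_k$ is trapped, then so are all later states at odd times, and $|\theta_{k+j}|\le Cb^{j/2}|\theta_k|$ for all $j\ge0$.*

*Proof.* The two consequences above preserve $s\ge\zeta/10$. By (7) and (8), $u$ increases when $u\le2\lambda$, decreases when $u\ge2$, and changes by $O(\lambda u+\lambda^2)$ in any case. So it stays in $[\lambda,20]$.

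By (6), a period multiplies $p+a+2\chi|z|$ by at most $b(1+O(\xi_k+\xi_{k+1}))$. This quantity lies between $c|\theta|$ and $C|\theta|$. ∎

**Lemma 2.** *Every orbit satisfies $|\theta_k|\le Cb^{k/2}|\theta_1|$.*

*Proof.* Put $t_k=(-1)^ka_k/|w_k|$, allowing infinite values. Divide time into blocks: starting at time $k$, take two steps if $t_k\ge-10\lambda$, and a single step otherwise. Each step satisfies
$$|S_\pm\theta|^2=|\theta|^2\pm4\lambda a\,h_{\pm\gamma}(w)+\lambda^2\bigl(h_{\pm\gamma}(w)^2+a^2|\nabla h_{\pm\gamma}(w)|^2\bigr).\tag{9}$$

*Two-step blocks.* By the symmetry exchanging $S_+$ and $S_-$, we may assume the block starts with $S_+$. Let $(a^*,w^*)=S_+(a,w)$. We have $h_{\pm\gamma}(w)\ge0.99|w|$, and some maximizing vertex of $Z_{-\gamma}$ at $w$ has inner product at least $0.9$ with $\nabla h_\gamma(w)$.

If $a\ge0$, convexity gives $h_{-\gamma}(w^*)\ge h_{-\gamma}(w)+0.9\lambda a$. If $-10\lambda|w|\le a<0$, then $|w^*-w|=O(\lambda^2)|w|$. In either case,
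$$a^*h_{-\gamma}(w^*)\ge a\,h_{-\gamma}(w)+0.9\lambda|\theta|^2 .$$
Applying (9) twice gives
$$|\theta_{k+2}|^2\le(1-\lambda^2)|\theta_k|^2+4\lambda aD_\gamma(w).$$

If $aD_\gamma(w)\le\lambda|\theta|^2/8$, the block multiplies $|\theta|^2$ by at most $1-\lambda^2/2$. Otherwise, $|D_\gamma(w)|\le1.5\lambda|w|$ and $a\ge-10\lambda|w|$ force
$$\tfrac1{12}<a/|w|<12,\qquad D_\gamma(w)\ge\lambda|w|/4 .$$
Then $w$ lies in an even sector, and $s\ge\zeta/6$ by (5). The next state is trapped, and Lemma 1 controls the rest of the orbit.

*Single steps.* It remains to bound the norm while all two-step blocks contract. Directly from (4):

- a single step ends with $t\ge8\lambda$;
- a two-step block starting with $t>10\lambda$ ends with $t\ge5\lambda$;
- a two-step block starting with $|t|\le10\lambda$ changes $t$ by $O(\lambda^2)$.

Hence consecutive single steps are separated by $\Omega(1/\lambda)$ contracting blocks. Every single step except the first starts with $|t|\le11\lambda$, so by (9) it multiplies $|\theta|^2$ by $1+O(\lambda^2)$. The preceding contractions outweigh this. Thus $|\theta_k|\le2|\theta_1|$ until Lemma 1 applies. ∎

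### B.3. Stability of the orbits produced by the first step

Put $U=(h_0+KD_\delta)/2$. Call an orbit *standard with label $v$*, where $|v|=1$, if
$$|w_1-v|=O(\lambda^2),\qquad |a_1-\lambda U(v)|\le\delta\lambda+O(\lambda^2).$$
An element $g\in G$ turns it into a standard orbit with label $gv$. Its mirror is standard with label $Q^{-1}v$, because
$$-a_2=\lambda h_0(v)-a_1+O(\lambda^2),\qquad h_0(v)-U(v)=U(Q^{-1}v).$$
We never take more than two mirrors, so the constants in $O(\lambda^2)$ remain fixed.

**Lemma 3.** *Let $s(v)\ge2\beta^2\lambda$. Standard orbits with label $v$ satisfy the following for all $k\ge1$.*

*(a) $|a_k|\le21|w_k|$ and $a_kD_\delta(w_k)\ge-C\lambda b^k$.*

*(b) If $s(v)\ge9/10$, then $|w_k|^2\ge cb^k$ and $a_kD_\delta(w_k)\ge c\beta^{-1}\lambda b^k$.*

*(c) Any two of them differ by $O(\lambda)b^{k/2}$. If $s(v)\ge\sqrt\lambda$, they differ by at most $C\beta\lambda b^{k/2}$.*

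*Proof.* By Lemma 2, one step changes $aD_\delta(w)$ by at most $C\lambda b^k$. It therefore suffices to check (a) and (b) at every other time. Passing to mirrors if necessary, we may assume that $v$ lies in an even sector; part (c) at $k=1$ holds by definition. Applying $G$, we assume that $v$ lies in sector $0$ with $z\ge0$. In this proof, the indices $i,j$ count periods.

*Step 1: the first $O(1/\lambda)$ periods.* Initially
$$s\ge\beta^2\lambda,\qquad u\ge\lambda/2-2\delta\lambda,\qquad u=O(\lambda).$$
As long as $s\ge\beta^2\lambda/2$ and $u=O(\lambda)$, (7) and (8) give
$$\delta\lambda^2/2\le u'-u\le2\lambda^2 .$$
So $u\ge\lambda/2+\delta\lambda$ after at most $7/\lambda$ periods. Until then, a kick lowers $s$ by at most $5\delta\lambda^2$, for a total of at most $35\delta\lambda<\beta^2\lambda/2$. Afterwards kicks raise $s$. Free periods end with $s\ge\zeta-2\lambda^2$. The condition $s\ge\beta^2\lambda/2$ is therefore maintained.

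After $O(1/\lambda)$ periods we have $u\ge\lambda$. After at most $\lceil2\zeta/\lambda^2\rceil=O(1/\lambda)$ more, we have $s\ge\zeta-2\lambda^2$. Hence there is a common $J=O(1/\lambda)$ such that, from period $J$ on, the orbit is trapped and
$$s\ge\zeta-2\lambda^2.\tag{10}$$
At all odd times the orbit lies in sector $0$ with $0<u\le20$. This proves (a).

*Step 2: central labels.* If $s(v)\ge9/10$, all periods are free. Indeed, as long as they are, (6) gives
$$p_j\ge b^jp_0/2,\qquad a_j\ge b^ja_0/2,\qquad z_j=z_0,$$
up to errors $O(\lambda^4)b^j$. So $s$ stays above $3/4$, where $D_\delta(w)=2\delta p$. The initial output weight is at least $\lambda K\delta p_0$, and $K\delta^2=\beta^{-1}$. This proves (b).

*Step 3: two orbits.* Write $\Delta$ for the difference between two standard orbits with label $v$. In the first $J$ periods, each of $a,p,z$ moves by $O(\lambda^2)$ per period, so all differences are $O(\lambda)$. If $s(v)\ge\sqrt\lambda$, these periods are free, and all differences are at most $C\delta\lambda$.

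Restart the count at period $J$, and let $\Delta_0=|\Delta a|+|\Delta p|+|\Delta z|$ at that moment. By (10), every subsequent kick has
$$0\le\iota\le C\omega\lambda^3p\le\chi(z-z').$$
Up to the errors $\xi_k$, the quantity $p+a$ thus grows by at least the factor $b$ in each period, while $|z|$ does not increase. Since $p\ge(p+a)/21$, there are no kicks after period
$$T=\lceil\log100/\log b\rceil\le C\lambda^{-2}.$$

For $j\le T$ the coordinates are bounded by $C$, and we have a discrete version of Skorokhod's (1961) reflection formula:
$$\Bigl|z_j-\min\bigl(z_0,\,(1-\zeta)\min_{i\le j}p_i\bigr)\Bigr|\le C\lambda.\tag{11}$$
For the upper bound on $z_j$, use that $z$ is non-increasing up to $O(\lambda^4)$ and that $z_i\le(1-\zeta+2\lambda^2)p_i$ by (10). For the lower bound, either there has been no kick, or the last kick started from $z_i\ge(1-\zeta)p_i$ and lowered $z$ by at most $C\lambda$.

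Put $X=\max_{j\le T}(|\Delta a_j|+|\Delta p_j|)$ and $Y=\max_{j\le T}|\Delta z_j|$. From (11),
$$Y\le\Delta_0+X+C\lambda .$$
Next iterate (6), and sum the terms $z_i-z_{i+1}$ by parts. The coefficients $b_\pm^{j-1-i}$ are monotone in $i$ and bounded by $C$, and $\sum_{i<T}\iota_i\le C\omega\lambda$. Therefore
$$X\le C(\Delta_0+\omega Y+\omega\lambda).$$
For small $\omega$, these two inequalities give
$$X\le C(\Delta_0+\omega\lambda),\qquad Y\le C(\Delta_0+\lambda).$$

The Euclidean distance is at most $X+Y\tan\beta\le C(\Delta_0+\beta\lambda)$. After period $T$, both orbits follow the same linear map, of norm $b$, up to accumulated errors $O(\lambda^4)b^j$. Finally, the states at even times are recovered by inverting the common linear step $S_+$, whose inverse has norm at most $2$. This proves (c). ∎

## C. Dynamics of the network

We now prove Theorem 2. Take $R_0$ small enough that $\gamma<\delta/4$, $\max_i|x_i|\le1$ and $\eta\max_i|x_i|<1$.

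### C.1. The margin

Let $\psi=1$ on even sectors and $\psi=-1$ on odd sectors. Since $G$ is transitive on $E_t$, the value $\mathbb E\,\psi(w)\phi(w\cdot e)$ is the same for all $e\in E_t$. By (3) and the symmetry $Q$, it equals
$$\frac{1-\alpha}{m}\,\mathbb E\,\psi h_t=\frac{1-\alpha}{2m}\,\operatorname{sgn}(t)\,\mathbb E|D_t| .$$
The central parts of the sectors give $\mathbb E|D_t|\ge c|t|$. So the dataset has margin $cR\gamma/m$, which is $c_1\eta_0$ when $\eta_0\le1$.

### C.2. The initialization and the first step

Almost surely, no pre-activation $w_k\cdot x_i$ ever vanishes. To see this, freeze the activation patterns. The gradient step becomes an analytic map of $\mathbb R^{3d}$. Its Jacobian at the origin is block diagonal, with block determinants $1-\eta^2|g|^2>0$. Its Jacobian determinant is therefore non-zero almost everywhere, so preimages of null sets are null. There are finitely many patterns, and the claim follows by induction on $k$.

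Call a neuron *regular* if $|a_0|\le\gamma^2|w_0|$. Divide the unit circle into $L$ equal arcs of length at most $\gamma^2$, permuted by $G$ and $Q$. The *mass* of an arc is $d^{-1}\sum|w_0|^2$, summed over regular neurons whose direction lies in that arc. We use the following event:

1. $\max_i|f_0(x_i)|\le c\delta/K$, for a small constant $c$;
2. each arc has mass $2/L+o(1)$, and the irregular neurons contribute $o(1)$ to $\langle|\theta_0|^2\rangle$.

Here $o(1)$ refers to $d\to\infty$. The second condition holds with probability tending to one, by the law of large numbers and $\nu\to0$. By Chebyshev's inequality, the first fails with probability $O(S^2R^2)$, which is at most $\varepsilon/2$ for small $R_0$. This probability tends to zero if $\sigma_a\sigma_w\sqrt d\to0$. We work on this event from now on.

If all $\rho_{0,i}$ were $1/2$, then (3) would give
$$a_1-a_0=\frac\lambda2\bigl(D_\gamma+h_\delta+KD_\delta\bigr)(w_0).$$
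This is within $\lambda(\gamma+\delta/2)|w_0|$ of $\lambda U(w_0)$. The actual values of $\rho_{0,i}$ add at most
$$CK\lambda\max_i|f_0(x_i)|\,|w_0|\le\delta\lambda|w_0|/4 .$$
Also $|w_1-w_0|\le|a_0|$. So each regular neuron, divided by $|w_0|$, satisfies the initial conditions of a standard orbit labeled by the midpoint of its arc. Every neuron satisfies $|\theta_1|\le2|\theta_0|$.

### C.3. Alternating updates produce alternating mistakes

**Lemma 4.** *Suppose every neuron follows an orbit from its state at time $1$. Then, for large $d$ and all $k\ge1$, all easy points are classified correctly, and $F_k$ has sign $(-1)^{k+1}$ on all hard points. Moreover,*
$$\min_i|F_k(x_i)|\ge c\beta R\lambda b^k,\qquad \langle|w_k|^2\rangle\ge cb^k .$$

*Proof.* Put $N_k=\langle|\theta_k|^2\rangle$. Labels with $s\ge9/10$ carry mass at least $c$. Lemmas 2 and 3(b) therefore give
$$cb^k\le\langle|w_k|^2\rangle\le N_k\le Cb^k .$$

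*Step 1: approximate symmetries.* We claim that for all $x$ and all $g\in G$,
$$|F_k(gx)-F_k(x)|\le C\beta\lambda b^k|x|,\qquad |F_{k+1}(Qx)+F_k(x)|\le C\beta\lambda b^k|x|.\tag{12}$$

The function $F_k(gx)$ is the output of the network obtained by applying $g^{-1}$ to all orbits. Likewise, $-F_{k+1}(Qx)$ is the output of the network of mirrors. Both operations permute the labels, so they change the mass of each label by $o(1)$. We compare either network with the original one, label by label, using Lemmas 2 and 3(c).

| Neurons | Total mass | Error per unit mass, divided by $b^k\lvert x\rvert$ |
|---|---|---|
| $s(v)\ge\sqrt\lambda$ | $\le C$ | $C\beta\lambda$ |
| $2\beta^2\lambda\le s(v)<\sqrt\lambda$ | $\le C\sqrt\lambda$ | $O(\lambda)$ |
| $s(v)<2\beta^2\lambda$ | $\le C\beta^2\lambda$ | $C$ |
| irregular, or unmatched mass | $o(1)$ | $C$ |

Adding the four contributions proves (12), uniformly in $k$.

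Put $A_k(t)=\langle a_kh_t(w_k)\rangle$. Every edge has length at most $3\beta$. From (3), (12) and transitivity of $G$, we obtain for $e\in E_t$
$$\Bigl|F_k(e)-\frac{1-\alpha}{m}A_k(t)\Bigr|\le C\beta^2\lambda b^k,\qquad |A_{k+1}(-t)+A_k(t)|\le C\beta\lambda b^k.\tag{13}$$

*Step 2: hard points.* Let $k$ be odd, and write $h=h_{-\gamma}$ and $(a^*,w^*)=S_-(a,w)$. Then
$$a\,h(w)-a^*h(w^*)=\lambda h(w)h(w^*)+a\bigl(h(w)-h(w^*)\bigr).$$
If $|a|\le21|w|$, every maximizing vertex along the segment $[w,w^*]$ is within $C\beta$ of $w/|w|$. The right side then differs from $\lambda(|w|^2+a^2)$ by at most $C\beta\lambda|\theta|^2$.

By Lemma 3(a), this covers all neurons except the irregular ones and those with $s(v)<2\beta^2\lambda$. For these the error is at most $C\lambda|\theta|^2$, and their total mass is at most $C\beta^2\lambda$. Averaging gives
$$A_k(-\gamma)-A_{k+1}(-\gamma)\ge\lambda N_k-C\beta\lambda b^k .$$
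By (13), a bound of the same form holds for $A_k(-\gamma)+A_k(\gamma)$. On the other hand,
$$|A_k(\gamma)-A_k(-\gamma)|\le2\gamma\langle|a_k||w_k|\rangle\le\tfrac34\lambda N_k .$$
Hence, for small $\beta$,
$$A_k(\pm\gamma)\ge\lambda N_k/8-C\beta\lambda b^k\ge c\lambda b^k .$$
Now (13) gives $F_k(e)\ge c\beta\lambda b^k$ on $E_\gamma\cup E_{-\gamma}$. The second inequality in (12) gives the opposite sign at time $k+1$, with a bound of the same form.

*Step 3: easy points.* By Lemma 3(a,b), with Lemma 2 for the remaining neurons,
$$A_k(\delta)-A_k(-\delta)=\langle a_kD_\delta(w_k)\rangle\ge(c\beta^{-1}-C)\lambda b^k .$$
One step changes $A_k(-\delta)$ by at most $C\lambda b^k$. So (13) implies
$$|A_k(\delta)+A_k(-\delta)|\le C\lambda b^k .$$
For small $\beta$ we get $\pm A_k(\pm\delta)\ge\lambda b^k$. The first inequality in (13) then gives the correct sign and the required magnitude on every easy point. ∎

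### C.4. Gradient descent follows the alternating updates

We show by induction on $k\ge1$ that the actual iterates satisfy the conclusions of Lemma 4.

Suppose they do at all times $1\le j<k$. At such a time, the mistakes are exactly the hard negatives if $j$ is odd, and exactly the hard positives if $j$ is even. Each $\rho_{j,i}$ differs from the indicator of a mistake by at most
$$\xi_j=\exp(-c\beta R\lambda\Gamma b^j).$$
By (3) and the absence of vanishing pre-activations, the update (1) differs from $S_j\theta_j$ by at most $\xi_j|\theta_j|$. Since $\Gamma\to\infty$, we have $\sum_{j\ge1}\xi_j\le\lambda^4$ for large $d$, independently of $k$.

Thus each neuron follows an orbit up to time $k$. Extend it beyond that time by exact alternating steps. Lemma 4 applies to the extended orbits and gives its conclusions at time $k$, which completes the induction.

Exactly $2m=n/4$ points are misclassified at every time $k\ge1$. The loss on each of them is at least $\Gamma|F_k(x_i)|\ge c\beta R\lambda\Gamma b^k$. Finally, $\lambda\ge\gamma$ and $b\ge b_0:=1+\gamma^2/3$, and $\gamma$ does not depend on $d$. This proves Theorem 2. ∎
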